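\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Mrefl}{\mathcal M^O_{\mathrm{refl}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\interior}{int}

\title{Self-Referential Solomonoff Induction at Every Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

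\begin{document}
\maketitle

\section{Introduction}

A theory of universal induction must say which prediction methods are admissible, and then exhibit an admissible method that keeps up with all the others. Putnam \cite{Putnam} showed that these demands conflict when admissible means computable. From a computable predictor one can compute a sequence that always continues with a bit the predictor does not clearly favor. On this sequence the predictor loses a constant amount at every step. The argument relativizes to every deterministic oracle. Solomonoff induction \cite{Solomonoff} does not escape it either, since its forecasts lie at a higher level of computability than its hypotheses \cite{Sterkenburg2019,Sterkenburg2026}.

Reflective oracles do escape it. For a reflective oracle $O$, the class $\Mrefl$ of measures computed with access to $O$ contains a member that multiplicatively dominates all the others, and this member can be limit computable \cite{FTC,LTF,Wyeth}. Kusum \cite{Kusum} recently recast this property in terms of the predictor alone. She associates with a predictor $\rho$ the class $H(\rho)$ of hypotheses computable from its forecasts, and with each $\nu\in H(\rho)$ a description length $K_\rho(\nu)$. She then constructs a predictor with $H(\rho)=\Mrefl$ and $\rho\geq2^{-K_\rho(\nu)-O(1)}\nu$ for every $\nu\in H(\rho)$. Her definitions make sense for any $\rho$, so they allow Putnam's problem to be posed without choosing a model of computation in advance: how well can the class $H(\rho)$ be predicted by one of its own members?

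As far as we know, only two answers have been available. For the class of a deterministic oracle, the best log-loss regret is linear. For a reflective class it is bounded, as it is for Levin's neutral measures \cite{Levin,DayMiller,Canel}. There is some reason to expect nothing in between. A hypothesis in $H(\rho)$ may consult $\rho$ at any history, so a weak predictive ability can be fed back into itself. Weak abilities of a related kind can be amplified to full strength \cite{Jockusch,GMN}. Moreover, a theorem of Miller \cite{Miller} implies that a predictor with merely sublinear regret against its own class already computes a completion of Peano arithmetic. One might therefore suppose that every escape from Putnam's argument is a reflective oracle in another form.

We show that this is false, and that every regular intermediate rate occurs. Let $r$ be any computable, nondecreasing, unbounded function with $r(1)=1$ and $r(2n)\leq2r(n)$. Theorem~\ref{thm:main} gives a limit computable predictor $\rho$ such that
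\[
\rho(\sigma)\geq2^{-K_\rho(\nu)-r(|\sigma|)-2}\,\nu(\sigma)
\qquad\text{for all }\nu\in H(\rho),
\]
and such that \emph{every} predictor $\eta\in H(\rho)$ has, on some source $\mu\in H(\rho)$, expected cumulative squared error at least $2^{-K_\rho(\eta)-15}\,r(n)$ at all large times $n$. The best regret attainable within the class is thus of order exactly $r(n)$. There are classes whose price of self-reference is $\log n$, or $\sqrt n$, or $n/\log n$. None of them is the class of a reflective or a deterministic oracle, and none contains a grain of truth. Since $r$ may grow arbitrarily slowly, a predictor can come within any computable unbounded margin of reflective optimality while no member of its class converges on all the others.

The difficulty lies in obtaining both bounds at once. A self-referential predictor survives diagonalization by placing its forecasts exactly on the thresholds at which a diagonal source would have to switch its output. For the lower bound we must move forecasts off these thresholds, and we must do so for every predictor that $\rho$ computes. For the upper bound we must preserve the fixed-point property that put them there. We prove a fixed-point theorem in which a level set of large codimension can be avoided at the cost of a factor of two. An error-correcting code then lets a single avoided level set dislodge a quarter of a large family of forecasts, which makes the two bounds match.

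Several earlier ideas enter the proof. The use of a fixed point to dominate hypotheses computed from the measure itself is due to Levin \cite{Levin}. The connection between such measures, degrees of real sequences and infinite-dimensional topology was developed in \cite{Miller,DayMiller,KiharaPauly}. Our topological lemma belongs to the family of parametrized Borsuk--Ulam theorems \cite{SSST}, and we prove it from Steenrod's construction of the squares. The closest analogue of our hierarchy concerns diagonally noncomputable functions, where all constant bounds have the same strength \cite{Jockusch} and growing bounds do not \cite{AKLS,KhanMiller}. There the problems to be solved do not depend on the solver, and the separations avoid completions of arithmetic, which we cannot do.

The rest of this section fixes notation and states the external results we use. Section~2 proves the fixed-point theorem. Section~3 constructs the predictor and draws consequences for reflective classes, incomplete models and calibration. The appendix supplies the decoder.

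\subsection{Preliminaries and Notation}

\textit{Measures and Predictors.} Measures are Borel probability measures on infinite binary sequences $\alpha$. We write $\mu(\sigma)$ for the probability of the prefix $\sigma$, $\mu(\tau|\sigma)=\mu(\sigma\tau)/\mu(\sigma)$, and $\lambda$ for the fair-coin measure. A \emph{predictor} is a measure of full support. For a measure $\mu$ and a predictor $\eta$, put
\[
\err_t(\mu,\eta)=\E_\mu\bigl[(\eta(1|\alpha_{<t})-\mu(1|\alpha_{<t}))^2\bigr].
\]
The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
2\sum_{t\leq n}\err_t(\mu,\eta)\leq\E_\mu\ln\frac{\mu(\alpha_{1:n})}{\eta(\alpha_{1:n})}.
\end{equation}
We write $\clip(y)=\max\{0,\min\{1,y\}\}$. Inequalities between vectors are coordinatewise.

\medskip
\textit{Hypotheses Computable from a Predictor.} We follow \cite[Section~2.2]{Kusum}. A \emph{name} of $\nu$ is a function $\varphi:\fs\times\mathbb N\to\mathbb Q$ with $|\varphi(\sigma,n)-\nu(1|\sigma)|\leq2^{-n}$, where the conditionals at null histories may be filled in by any values in $[0,1]$. Fix a universal oracle machine $\mathbb U$ whose programs form a computably enumerable prefix-free set. A program $p$ \emph{describes $\nu$ from $\rho$} if $(\sigma,n)\mapsto\mathbb U^\varphi(p,\sigma,n)$ is a name of $\nu$ for every name $\varphi$ of $\rho$. The class $H(\rho)$ consists of the measures that have such a description, and $K_\rho(\nu)$ is the length of a shortest one.

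\medskip
\textit{Rates.} A \emph{rate} is a computable, nondecreasing, unbounded function $r$ from positive integers to positive integers with $r(1)=1$ and $r(2n)\leq2r(n)$. These conditions imply $r(n)<2n$. Examples are $\lceil\log_2(n+1)\rceil$, $\lceil\sqrt n\,\rceil$ and $\lceil n/\log_2(n+1)\rceil$. Every computable, nondecreasing, unbounded $f\geq1$ with integer values lies above a rate, namely the one with $r(n)=\min\{f(n),r(\lfloor n/2\rfloor)+1\}$ for $n\geq2$.

\medskip
\textit{Definable Sets.} A set or map in Euclidean space is \emph{definable} if it is semialgebraic over $\mathbb Q$. Such an object is given by a formula, and first-order statements about it are decidable by Tarski's theorem. A compact definable set can be triangulated compatibly with finitely many definable subsets \cite[Theorem~9.2.1]{BCR}.

Fix a computable sequence of algebraically independent reals $c_0,c_1,\ldots$ with $0<c_i\leq2^{-i}/100$. By the Lindemann--Weierstrass theorem, rational multiples of $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\ldots$ will do. Write $c^{[q]}=(c_0,\ldots,c_{q-1})$. We use the following form of Hardt's triviality theorem.
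\begin{enumerate}[label=(H)]
\item Let $G:P\to\R^q$ be continuous and definable, and let $P_1,P_2\subseteq P$ be definable. There is a closed rational cube $Q$ with $c^{[q]}\in\interior Q$ and $0\notin Q$ that has the following property. If $Y$ is the fiber of $G$ over the center of $Q$, there is a definable homeomorphism $G^{-1}(Q)\to Y\times Q$ that turns $G$ into the projection and carries $P_j\cap G^{-1}(Q)$ onto $(P_j\cap Y)\times Q$ for $j=1,2$.
\end{enumerate}
Indeed, \cite[Theorem~9.3.2]{BCR}, applied over the real algebraic numbers, partitions $\R^q$ into finitely many definable sets over each of which $G$ is trivial in this sense. The piece containing $c^{[q]}$ is a neighborhood of it, because no nonzero integer polynomial vanishes there. A suitable $Q$ can be found effectively by searching through cubes and formulas.

\medskip
\textit{Homology.} All homology and cohomology has coefficients in $\mathbb F_2$. By triangulability, excision applies to compact definable sets. For a pointed finite complex $W$, let $\Lambda W=S^\infty_+\wedge_{\mathbb Z/2}(W\wedge W)$, where the group acts antipodally on the sphere and exchanges the two copies of $W$. Let $\nabla:\mathbb{RP}^\infty_+\wedge W\to\Lambda W$ be induced by the diagonal of $W$, and let $w$ generate $H^1(\mathbb{RP}^\infty)$. We use the defining property of the Steenrod squares \cite[Section~4.L]{Hatcher}.
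\begin{enumerate}[label=(S)]
\item For $k\geq1$ and $\gamma\in\widetilde H^k(W)$, there is a class $\mathcal P\gamma\in\widetilde H^{2k}(\Lambda W)$ with $\nabla^*\mathcal P\gamma=\sum_{j=0}^k w^{k-j}\times\Sq^j\gamma$, and $\Sq^0\gamma=\gamma$.
\end{enumerate}

\section{Fixed Points That Avoid Level Sets}

Brouwer's theorem provides a point with $x=g(x)$ but gives no control over its location. Dominance requires less, namely $x\geq\varepsilon g(x)$. In this section we spend that slack to keep $x$ out of prescribed sets. We first isolate a homological form of the fixed-point property, then show that it survives the removal of one level set, and finally iterate.

\subsection{Essential maps}

Interiors and boundaries of convex polytopes are taken in their affine hulls.

\begin{definition}
Let $P$ be compact and definable, and let $B$ be a rational convex polytope of dimension $N$. A continuous definable map $\psi:P\to B$ is \emph{essential} if
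$\psi_*:H_N(P,\psi^{-1}(\partial B))\to H_N(B,\partial B)\cong\mathbb F_2$ is nonzero.
\end{definition}

The identity of $B$ is essential. By the K\"unneth formula, so is the product of an essential map with the identity of another polytope.

\begin{lemma}\label{lem:coincidence}
If $\psi:P\to B$ is essential and $g:P\to B$ is continuous, then $\psi(z)=g(z)$ for some $z\in P$.
\end{lemma}

\begin{proof}
Place $B$ in $\R^N$ with $0$ in its interior. For $0\leq u<1$, the map $ug$ takes values in the interior of $B$, so $\psi-ug$ does not vanish on $\psi^{-1}(\partial B)$. As maps of pairs into $(\R^N,\R^N\setminus\{0\})$, the maps $\psi-ug$ are all homotopic to $\psi$. They are therefore nonzero on $H_N$, and each has a zero. Let $u\to1$ and use compactness.
\end{proof}

\subsection{Removing one level set}

Suppose that we may replace a value $\psi(z)$ by any $y\in B$ whose mirror image $2\psi(z)-y$ also lies in $B$. When $B$ is a product of probability simplices, this says exactly that $\psi(z)\geq y/2$. The next lemma shows that this freedom is enough to fill in every cycle of dimension $\dim B-1$.

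\begin{lemma}\label{lem:halving}
Let $\psi:Y\to B$ be a continuous definable map from a compact set to a polytope of dimension $N\geq2$. Let $Y_0\subseteq Y$ be closed and definable, with $\psi^{-1}(\partial B)\subseteq Y_0$. Put
\[
\widetilde Y=\{(z,y)\in Y\times B:2\psi(z)-y\in B\},\qquad
\widetilde Y_0=\{(z,y)\in\widetilde Y:z\in Y_0\text{ or }y\in\partial B\}.
\]
Then $\iota(z)=(z,\psi(z))$ induces the zero map $H_{N-1}(Y,Y_0)\to H_{N-1}(\widetilde Y,\widetilde Y_0)$.
\end{lemma}

\begin{proof}
Place $B$ in $\R^N$. Let $V=Y/Y_0$ and $W=\widetilde Y/\widetilde Y_0$, where collapsing the empty set means adding a base point. Over a field it suffices to show that $\iota^*\gamma=0$ for every $\gamma\in\widetilde H^{N-1}(W)$.

For $z\notin Y_0$ and $v\in S^{N-1}$, let $\ell(z,v)$ be the largest $\ell$ such that both $\psi(z)+\ell v$ and $\psi(z)-\ell v$ lie in $B$. Since $\psi(z)$ is an interior point, $\ell$ is continuous, and $\ell(z,-v)=\ell(z,v)$. For $u\in[0,1]$ define a pointed map $\phi_{u,v}:V\to W$ by
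\[
\phi_{u,v}(z)=\bigl(z,\ \psi(z)+u\,\ell(z,v)\,v\bigr).
\]
This is jointly continuous in $(u,v,z)$. At the base point, continuity holds because $\widetilde Y$ is compact and all of its fibers over $Y_0$ are collapsed. We have $\phi_{0,v}=\iota$. By the maximality of $\ell$, at least one of $\phi_{1,v}(z)$ and $\phi_{1,-v}(z)$ is the base point.

Now define a homotopy $\Theta_u:\mathbb{RP}^{N-1}_+\wedge V\to\Lambda W$ by
\[
\Theta_u([v],z)=\bigl[v,\ \phi_{u,v}(z)\wedge\phi_{u,-v}(z)\bigr].
\]
It is well defined because replacing $v$ by $-v$ exchanges the two factors. The map $\Theta_1$ is constant. The map $\Theta_0$ is $\nabla$ composed with $\iota$ and the inclusion of $\mathbb{RP}^{N-1}$. By (S),
\[
0=\Theta_0^*\mathcal P\gamma=\sum_{j=0}^{N-1}w^{N-1-j}\times\iota^*\Sq^j\gamma
\quad\text{in }H^*(\mathbb{RP}^{N-1})\otimes\widetilde H^*(V).
\]
The classes $1,w,\ldots,w^{N-1}$ are linearly independent, so each coefficient vanishes. The coefficient of $w^{N-1}$ is $\iota^*\gamma$.
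\end{proof}

We apply this to a level set of a map $G$. The next proposition leaves $d$ coordinates untouched, and in return requires the level set to have codimension $d+1$. The cost is paid only where $G\neq0$.

\begin{proposition}\label{prop:surgery}
Let $\psi=(\psi',\psi''):P\to B'\times B''$ be essential, where $\dim B'=d$ and $\dim B''=N\geq2$. Let $G:P\to\R^{d+1}$ be continuous and definable. One can effectively find a compact definable set $P^*\subseteq P\times B''$ on which $(z,y)\mapsto(\psi'(z),y)$ is essential, and such that every $(z,y)\in P^*$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $G(z)\neq c^{[d+1]}$;
\item $2\psi''(z)-y\in B''$, and $y=\psi''(z)$ if $G(z)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\widetilde P=\{(z,y)\in P\times B'':2\psi''(z)-y\in B''\}$. On it define $\widetilde\psi(z,y)=(\psi'(z),y)$ and $\widetilde G(z,y)=G(z)$, and let $\widetilde A=\widetilde\psi^{-1}(\partial(B'\times B''))$. Identify $P$ with the graph of $\psi''$ in $\widetilde P$, so that $\psi$ and $G$ are restrictions of $\widetilde\psi$ and $\widetilde G$. Apply (H) to $\widetilde G$ and the subsets $P,\widetilde A$, obtaining a cube $Q$. Set
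\[
P^+=P\cup\widetilde G^{-1}(Q),\qquad P^*=P^+\setminus\widetilde G^{-1}(\interior Q),\qquad
A=P\cap\widetilde A,\qquad A^+=P^+\cap\widetilde A.
\]
Properties (a) and (b) hold because $c^{[d+1]}\in\interior Q$ and $0\notin Q$.

Let $\widetilde Y$ be the fiber of $\widetilde G$ over the center of $Q$. Put $Y=\widetilde Y\cap P$, $\widetilde Y_0=\widetilde Y\cap\widetilde A$ and $Y_0=Y\cap\widetilde A$. If $\psi''(z)\in\partial B''$ and $(z,y)\in\widetilde P$, then $y\in\partial B''$, since a segment with an interior endpoint has an interior midpoint. Hence these four sets are as in Lemma~\ref{lem:halving} for the map $\psi''|_Y$.

Let $n=d+N$. By excision and (H), the group $H_n(P^+,P^*\cup A^+)$ is isomorphic to $H_n\bigl((\widetilde Y,\widetilde Y_0)\times(Q,\partial Q)\bigr)$. Since $\dim Q=d+1$, the latter is $H_{N-1}(\widetilde Y,\widetilde Y_0)$. The trivialization respects $P$, so we obtain a commutative diagram whose vertical maps are induced by inclusion:
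\[
\begin{array}{ccccc}
H_n(P,A)&\longrightarrow&H_n\bigl(P,(P\cap P^*)\cup A\bigr)&\cong&H_{N-1}(Y,Y_0)\\[2pt]
\downarrow&&\downarrow&&\downarrow\\[2pt]
H_n(P^+,A^+)&\longrightarrow&H_n(P^+,P^*\cup A^+)&\cong&H_{N-1}(\widetilde Y,\widetilde Y_0).
\end{array}
\]
The right vertical map is zero by Lemma~\ref{lem:halving}. Choose $\beta\in H_n(P,A)$ with $\psi_*\beta\neq0$, and let $\beta^+$ be its image in $H_n(P^+,A^+)$. Then $\widetilde\psi_*\beta^+\neq0$, and $\beta^+$ maps to zero in $H_n(P^+,P^*\cup A^+)$. By the exact sequence of the triple, $\beta^+$ comes from
$H_n(P^*\cup A^+,A^+)\cong H_n(P^*,P^*\cap\widetilde A)$.
Thus $\widetilde\psi$ is essential on $P^*$.
\end{proof}

\subsection{The avoidance theorem}

Let $\Delta_1,\Delta_2,\ldots$ be a computable sequence of finite products of probability simplices, each of dimension at least $2$. We call them \emph{blocks}. Put
\[
X=\prod_{i\geq1}\Delta_i,\qquad X_h=\prod_{i\leq h}\Delta_i,\qquad d_h=\dim X_h.
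\]
A map from $X$ to a Euclidean space is \emph{elementary} if it is a continuous definable function of finitely many blocks. A subset of $X$ is \emph{effectively closed} if its complement is the union of a computably enumerable family of open rational boxes.

\begin{theorem}\label{thm:avoid}
Let $(h_s,G_s)_{s\geq1}$ be a computable sequence, where $h_s\geq1$ and $G_s:X\to\R^{d_{h_s}+1}$ is elementary. Suppose that $e_1,e_2,\ldots$ are real numbers with
\begin{equation}\label{eq:budget}
\#\{s:h_s<i\text{ and }G_s(x)\neq0\}\leq e_i\qquad\text{for all }x\in X\text{ and }i\geq1.
\end{equation}
Then there is an effectively closed set $Z\subseteq X$ such that:
\begin{enumerate}[label=(\alph*)]
\item $G_s(x)\neq c^{[d_{h_s}+1]}$ for all $x\in Z$ and all $s$;
\item for every continuous $g:X\to X$, there is $x\in Z$ with $x_i\geq2^{-e_i}g(x)_i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
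We construct integers $b_0<b_1<\cdots$, compact definable sets $P_s$, and continuous definable maps $\pi_s,\psi_s:P_s\to X_{b_s}$ with $\psi_s$ essential. The maps $G_1,\ldots,G_s$ will depend only on the first $b_s$ blocks. We maintain
\begin{equation}\label{eq:invariant}
\pi_s(z)_i\geq2^{-\#\{s'\leq s\,:\,h_{s'}<i,\ G_{s'}(\pi_s(z))\neq0\}}\,\psi_s(z)_i
\qquad(z\in P_s,\ i\leq b_s).
\end{equation}
Begin with $b_0=1$ and $P_0=\Delta_1$, and let $\pi_0$ and $\psi_0$ be the identity.

At stage $s$, choose $b_s>\max\{b_{s-1},h_s\}$ so large that $G_s$ depends only on the first $b_s$ blocks. Let $P=P_{s-1}\times\prod_{b_{s-1}<i\leq b_s}\Delta_i$. Extend $\pi_{s-1}$ and $\psi_{s-1}$ by the identity on the new blocks, obtaining $\pi,\psi:P\to X_{b_s}$. The map $\psi$ is essential. Apply Proposition~\ref{prop:surgery} with
\[
B'=X_{h_s},\qquad B''=\prod_{h_s<i\leq b_s}\Delta_i,\qquad G=G_s\circ\pi.
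\]
Set $P_s=P^*$, $\pi_s(z,y)=\pi(z)$ and $\psi_s(z,y)=(\psi'(z),y)$. By part (b) of the proposition, $\psi_s(z,y)_i=\psi(z)_i$ unless $h_s<i$ and $G_s(\pi(z))\neq0$. In that case $\psi(z)_i\geq\psi_s(z,y)_i/2$. So \eqref{eq:invariant} is preserved.

The compact sets $Z_s=\pi_s(P_s)\times\prod_{i>b_s}\Delta_i$ decrease, and $G_s$ omits the value $c^{[d_{h_s}+1]}$ on $Z_s$. Their defining formulas are found effectively. Hence $Z=\bigcap_sZ_s$ is effectively closed and satisfies (a).

For (b), fix a point $o\in X$, and let $\widehat\pi_s(z)\in Z_s$ be $\pi_s(z)$ followed by the remaining blocks of $o$. By Lemma~\ref{lem:coincidence}, there is $z\in P_s$ such that $\psi_s(z)$ equals the first $b_s$ blocks of $g(\widehat\pi_s(z))$. Put $x^s=\widehat\pi_s(z)$. By \eqref{eq:budget} and \eqref{eq:invariant}, we have $x^s_i\geq2^{-e_i}g(x^s)_i$ for $i\leq b_s$. Any limit point of the sequence $(x^s)$ lies in $Z$ and satisfies (b).
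\end{proof}

\section{A predictor for each regret rate}

We now take $X$ to be a space of predictors. Part (a) of Theorem~\ref{thm:avoid} will make the diagonal sources well defined, and part (b) will give a predictor that competes with its class.

\subsection{The space of predictors}

Fix a rate $r$. Let $m_0=0$, and let $m_i=\min\{n:r(n)\geq2^i\}$ for $i\geq1$. Since $m_i\geq2$, we have $r(m_i)\leq2r(m_i-1)<2^{i+1}$, and hence $r(2m_i)<2^{i+2}$. Together with $r(n)<2n$, this gives
\begin{equation}\label{eq:cuts}
2^i\leq r(m_i)<2^{i+1},\qquad m_i>2^{i-1},\qquad m_{i+1}>m_i,\qquad m_{i+2}>2m_i.
\end{equation}
In particular, $\sum_{i\leq h}m_i\leq4m_h$.

Let $\Delta_i$ be the set of stochastic matrices $x_i(\tau|\sigma)$ indexed by $|\sigma|=m_{i-1}$ and $|\tau|=m_i-m_{i-1}$. Then $\dim\Delta_i=2^{m_i}-2^{m_{i-1}}\geq2$ and $d_h+1=2^{m_h}$. Each $x\in X$ determines a predictor $\rho_x$ through
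\[
\rho_x(\tau|\sigma)=\tfrac12\,x_i(\tau|\sigma)+\tfrac12\,2^{-|\tau|}
\qquad(|\sigma|=m_{i-1},\ |\sigma\tau|=m_i).
\]
For every history $\sigma$, the function $x\mapsto\rho_x(1|\sigma)$ is elementary.

A \emph{segment} is a finite partial function $\phi$ from $\fs\times\mathbb N$ to $\mathbb Q$. To it we attach the elementary function
\[
f_\phi(x)=\clip\Bigl(\min_{(\sigma,n)\in\operatorname{dom}\phi}\bigl(2^{-n}-|\rho_x(1|\sigma)-\phi(\sigma,n)|\bigr)\Bigr),
\]
with $f_\phi=1$ if $\phi$ is empty. Its value is computable from any name of $\rho_x$. Two facts will be used repeatedly.
\begin{enumerate}[label=(N\arabic*)]
\item If $f_\phi(x)>0$, then $\phi$ extends to a name of $\rho_x$.
\item Some name of $\rho_x$ has $f_\phi(x)>0$ for all of its finite restrictions $\phi$. Any name whose error bounds are strict will do.
\end{enumerate}
When we enumerate the halting computations of a machine on segments, we pad the list with entries having $f=0$, so that it is always an infinite computable sequence.

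\subsection{Constructing diagonal hypotheses from forecasts}

The output of a machine may depend on which name it reads, and the machine may fail to halt. We first replace it by a function of the predictor itself, and cut that function into elementary pieces.

\begin{lemma}\label{lem:approx}
Let $T$ be an oracle machine whose outputs lie in $\mathbb Q^D$. There are an open set $U_T\subseteq X$ and a continuous map $F_T:U_T\to\R^D$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, on every name of $\rho_x$, the machine $T$ halts with output within $1/32$ of a vector $M$ in each coordinate. Then $x\in U_T$, and $F_T(x)$ is within $1/32$ of $M$ in each coordinate.
\item A machine found effectively from $T$ computes $F_T(x)$ to any precision from any name of $\rho_x$, whenever $x\in U_T$.
\item Given a continuous definable $\Gamma:\R^D\to\R^q$, one can effectively list elementary maps $G_1,G_2,\ldots:X\to\R^q$ such that at most two of them are nonzero at any point, and at every $x\in U_T$ one of them equals $\Gamma(F_T(x))$.
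\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate the pairs $(\phi_l,y_l)$, $l\geq1$, such that $T$ halts on the segment $\phi_l$ with output $y_l$. Write $f_l=f_{\phi_l}$, and define
\[
\omega=\max_l2^{-l}f_l,\qquad U_T=\{\omega>0\},\qquad
u_l=\max\{0,\,2^{1-l}f_l-\omega\},\qquad F_T=\frac{\sum_lu_ly_l}{\sum_lu_l}.
\]
On $U_T$, an index attaining the maximum has $u_l=\omega$, so the denominator is at least $\omega$. Where $\omega>2^{-a-1}$, only indices $l\leq a+1$ contribute to $\omega$ and to the two sums. This proves continuity and (b).

Under the hypothesis of (a), fact (N2) gives $\omega(x)>0$. If $u_l(x)>0$, then $f_l(x)>0$, so $y_l$ is within $1/32$ of $M$ by (N1). The same then holds for the average $F_T(x)$.

For (c), take a rational piecewise linear $\chi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and is positive exactly on $(3/4,3)$. For $a\geq1$, let $G_a=\chi(2^a\omega)\,\Gamma(F_T)$ on $U_T$, and $G_a=0$ elsewhere. This map is continuous and is definable from $f_1,\ldots,f_{a+1}$, so it is elementary. At most two of the numbers $2^a\omega(x)$ lie in $(3/4,3)$. If $x\in U_T$, then $0<\omega(x)\leq1/2$, so one of them lies in $[1,2]$.
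\end{proof}

For even $q$ and $D=2q$, define thresholds
\begin{equation}\label{eq:thresholds}
\theta_j=\frac12+\sum_{i<q}c_i\,(j/D)^i\in[0.5,\,0.52]\qquad(0\leq j<D).
\end{equation}
Lemma~\ref{lem:decoder} in the appendix gives a continuous definable map $\Gamma_q:\R^D\to\R^q$, found effectively from $q$, such that
\begin{equation}\label{eq:decoder}
\Gamma_q(y)\neq c^{[q]}\quad\Longrightarrow\quad y_j\neq\theta_j\text{ for more than }D/4\text{ indices }j.
\end{equation}

We can now describe the source that attacks a program $p$. Divide the times $t=1,2,\ldots$ into consecutive \emph{phases}, numbered $h=|p|+5,|p|+6,\ldots$. Phase $h$ consists of $m_h+1$ \emph{index times} followed by $2^{h-|p|-5}$ \emph{attack times}. Within phase $h$, put $q=2^{m_h}$ and $D=2q$. Let $J(\sigma)\in\{0,\ldots,D-1\}$ be the number written by the bits of $\sigma$ at the index times of that phase.

By recursion on $t$, we define oracle machines $S_{p,t}$ intended to compute the conditionals $\mu(1|\sigma)$ of a source $\mu$ for $|\sigma|=t-1$. At an index time, $S_{p,t}$ outputs $1/2$. At an attack time, we first form a machine $T_{p,t}$. It treats the outputs of $p$ as approximations to the conditionals of a predictor $\eta$, and the outputs of the machines $S_{p,t'}$, $t'<t$, as approximations to those of $\mu$. It runs them to enough precision to output, within $1/32$, the numbers
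\begin{equation}\label{eq:means}
M_j=D\sum_{|\sigma|=t-1,\ J(\sigma)=j}\mu(\sigma)\,\eta(1|\sigma)\qquad(0\leq j<D).
\end{equation}
The machine $S_{p,t}$ uses Lemma~\ref{lem:approx}(b) to compute $F=F_{T_{p,t}}(x)$. It then computes the $(D/4)$-th largest of the numbers $|\theta_j-F_j|$, which we call $\delta$, and outputs
\begin{equation}\label{eq:attack}
\mu(1|\sigma)=\clip\Bigl(\frac12+\frac{\theta_{J(\sigma)}-F_{J(\sigma)}}{\delta}\Bigr).
\end{equation}
These instructions define machines for every program $p$, effectively in $p$ and $t$. The machines may diverge, for instance when $\delta=0$.

For each program $p$ and each of its attack times $t$, apply Lemma~\ref{lem:approx}(c) to $T_{p,t}$ and $\Gamma_q$. Pair each resulting map with the number $h$ of the phase containing $t$. Since $q=d_h+1$, listing all these pairs gives a sequence $(h_s,G_s)$ of the form required by Theorem~\ref{thm:avoid}. By Kraft's inequality, the number of pairs $(p,t)$ belonging to phase $h$ is
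\[
\sum_{|p|\leq h-5}2^{h-|p|-5}\leq2^{h-5}.
\]
Each such pair contributes at most two nonzero maps at any point. So \eqref{eq:budget} holds with
\[
e_i=2^{i-4}.
\]
From now on, $Z$ denotes the set given by Theorem~\ref{thm:avoid} for these data.

\begin{proposition}\label{prop:lower}
Let $x\in Z$ and $\rho=\rho_x$. For every predictor $\eta\in H(\rho)$, there is $\mu\in H(\rho)$ such that $\err_t(\mu,\eta)\geq1/25$ for infinitely many $t$, and
\[
\sum_{t\leq n}\err_t(\mu,\eta)\geq2^{-K_\rho(\eta)-15}\,r(n)\qquad\text{for all sufficiently large }n.
\]
\end{proposition}

\begin{proof}
Let $p$ be a shortest description of $\eta$ from $\rho$. We show by induction on $t$ that $S_{p,t}$ converges on every name of $\rho$, and that the reals it computes do not depend on the name. This is clear at index times.

Let $t$ be an attack time. By the induction hypothesis, and because $\eta$ has full support, the vector $M$ in \eqref{eq:means} is independent of the name, and $T_{p,t}$ approximates it within $1/32$ on every name. By Lemma~\ref{lem:approx}(a), the vector $F=F_{T_{p,t}}(x)$ is defined and $|F_j-M_j|\leq1/32$. By Lemma~\ref{lem:approx}(c), one of the maps $G_s$ equals $\Gamma_q(F)$ at $x$. Since $x\in Z$, we have $\Gamma_q(F)\neq c^{[q]}$. Now \eqref{eq:decoder} gives $\delta>0$. So \eqref{eq:attack} is computable from every name and depends only on $x$. This completes the induction, and shows that the machines $S_{p,t}$ together define a measure $\mu\in H(\rho)$.

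Fix an attack time $t$. The index $J$ is uniformly distributed under $\mu$, so $M_j=\E_\mu[\eta(1|\alpha_{<t})\mid J=j]$. At least $D/4$ indices $j$ satisfy $|\theta_j-F_j|\geq\delta$. For such an index there are two cases.
\begin{enumerate}
\item If $F_j<\theta_j$, then $\mu(1|\sigma)=1$ whenever $J(\sigma)=j$, while $M_j<0.52+1/32<0.6$.
\item If $F_j>\theta_j$, then $\mu(1|\sigma)=0$ whenever $J(\sigma)=j$, while $M_j>0.5-1/32>0.4$.
\end{enumerate}
In either case, Jensen's inequality shows that the expected squared error given $J=j$ is at least $0.4^2$. Hence $\err_t(\mu,\eta)\geq0.4^2/4=1/25$ at every attack time.

By \eqref{eq:cuts}, phase $h$ has length at most $m_h+1+2^{h-5}\leq2m_h$, so it ends by time $8m_h$. Given $n\geq8m_{|p|+5}$, let $h$ be the largest integer with $8m_h\leq n$. Then $r(n)\leq8\,r(m_{h+1})<2^{h+5}$. The attack times of phase $h$ alone contribute at least
\[
\frac{2^{h-|p|-5}}{25}\geq2^{-|p|-15}\,r(n).\qedhere
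\]
\end{proof}

\subsection{Competing with the class}

It remains to find a point of $Z$ whose predictor competes with its own hypotheses. The value of a hypothesis is only a partial function of $x$, so we approximate it from below by functions defined on all of $X$.

\begin{proposition}\label{prop:upper}
There is a nonempty effectively closed set $Z'\subseteq Z$ such that, for every $x\in Z'$, every $\nu\in H(\rho_x)$ and every nonempty $\sigma$,
\[
\rho_x(\sigma)\geq2^{-K_{\rho_x}(\nu)-r(|\sigma|)-2}\,\nu(\sigma).
\]
\end{proposition}

\begin{proof}
Fix a program $p$ and a history $\sigma$. Enumerate the halting computations $\mathbb U^{\phi_l}(p,\sigma,n_l)=y_l$ on segments. Put $f_l=f_{\phi_l}$ and $y_l^\pm=\clip(y_l\pm2^{-n_l})$. For $k\geq1$, define elementary functions on $X$ by
\[
a_k=\max_{l\leq k}\ \min\{1,kf_l\}\,y_l^-,\qquad
b_k=1-\max_{l\leq k}\ \min\{1,kf_l\}\,(1-y_l^+).
\]
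The sequence $a_k$ is nondecreasing and $b_k$ is nonincreasing, but they may cross. We therefore set
\[
\underline q_k=\max_{j\leq k}\min\{a_j,b_j\},\qquad
\overline q_k=\min_{j\leq k}\max\{a_j,b_j\}.
\]
If $j\leq j'$, then $a_j\leq a_{j'}$, and if $j\geq j'$, then $b_j\leq b_{j'}$. Hence $\min\{a_j,b_j\}\leq\max\{a_{j'},b_{j'}\}$ for all $j,j'$, and $\underline q_k\leq\overline q_k$.

Let $\underline\nu^{\,x}_{p,k}$ be the semimeasure that at each history gives conditional weight $\underline q_k(x)$ to the bit $1$ and $1-\overline q_k(x)$ to the bit $0$. It is nondecreasing in $k$. It lies below the measure $\nu^x_{p,k}$ whose conditional probability of $1$ is $\underline q_k(x)$.

Suppose that $p$ describes $\nu$ from $\rho_x$ and that $\nu(\sigma)>0$. By (N1), we have $a_k(x)\leq\nu(1|\sigma)\leq b_k(x)$, so $\underline q_k(x)=a_k(x)$ and $\overline q_k(x)=b_k(x)$. By (N2), both converge to $\nu(1|\sigma)$. Multiplying along prefixes gives
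\begin{equation}\label{eq:limit}
\underline\nu^{\,x}_{p,k}(\sigma)\longrightarrow\nu(\sigma)\qquad\text{whenever }\nu(\sigma)>0.
\end{equation}

Define
\[
Z'_k=\bigl\{x\in Z:\rho_x(\sigma)\geq2^{-|p|-r(|\sigma|)-2}\,\underline\nu^{\,x}_{p,k}(\sigma)\text{ for all programs }p\text{ and nonempty }\sigma\bigr\}.
\]
These sets decrease and are uniformly effectively closed. By \eqref{eq:limit}, their intersection $Z'$ has the required property. By compactness, it suffices to show that each $Z'_k$ is nonempty.

Fix $k$ and consider the mixture
\[
\zeta^x=\Bigl(1-\frac12\sum_p2^{-|p|}\Bigr)\lambda+\frac12\sum_p2^{-|p|}\,\nu^x_{p,k}.
\]
Each $\zeta^x(\sigma)$ is continuous in $x$ and at least $\lambda(\sigma)/2$. The matrices $g(x)_i(\tau|\sigma)=\zeta^x(\tau|\sigma)$ therefore define a continuous map $g:X\to X$. Theorem~\ref{thm:avoid}(b) gives $x\in Z$ with $x_i\geq2^{-e_i}g(x)_i$ for all $i$. On block $i$, the conditional probabilities of $\rho_x$ are then at least $2^{-1-e_i}$ times those of $\zeta^x$.

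Let $m_{h-1}<|\sigma|\leq m_h$. Multiply over the blocks $i\leq h$ and sum over the extensions of $\sigma$ of length $m_h$. Since $\sum_{i\leq h}e_i<2^{h-3}$, we obtain
\[
\rho_x(\sigma)\geq2^{-h-2^{h-3}}\,\zeta^x(\sigma)\geq2^{-|p|-1-h-2^{h-3}}\,\underline\nu^{\,x}_{p,k}(\sigma)
\]
for every $p$. Finally, $1+h+2^{h-3}\leq2^{h-1}+2\leq r(|\sigma|)+2$ for all $h\geq1$. Thus $x\in Z'_k$.
\end{proof}

\begin{theorem}\label{thm:main}
For every rate $r$, there is a limit computable predictor $\rho$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\nu\in H(\rho)$ and every nonempty $\sigma$,
\[
\rho(\sigma)\geq2^{-K_\rho(\nu)-r(|\sigma|)-2}\,\nu(\sigma).
\]
Consequently, $2\sum_{t\leq n}\err_t(\nu,\rho)\leq(K_\rho(\nu)+r(n)+2)\ln2$ for every $n$.
\item For every predictor $\eta\in H(\rho)$, there is $\mu\in H(\rho)$ such that
\[
\sum_{t\leq n}\err_t(\mu,\eta)\geq2^{-K_\rho(\eta)-15}\,r(n)
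\]
for all sufficiently large $n$, and $\err_t(\mu,\eta)\geq1/25$ for infinitely many $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z'$ be as in Proposition~\ref{prop:upper}. By compactness, the closed rational boxes disjoint from $Z'$ can be computably enumerated. With the halting problem as an oracle, we can therefore choose nested closed boxes that meet $Z'$ and shrink to a point $x\in Z'$. The predictor $\rho=\rho_x$ is limit computable. Part (i) follows from Proposition~\ref{prop:upper} and \eqref{eq:pinsker}. Part (ii) is Proposition~\ref{prop:lower}.
\end{proof}

The restriction to full support in (ii) loses nothing for log-loss, since any other measure has infinite regret against $\lambda\in H(\rho)$. The two bounds match up to a constant factor, which is allowed to depend on $\eta$.

\subsection{Comparison with reflective and deterministic oracles}

\begin{definition}
A class $\mathcal C$ of measures \emph{predicts itself with regret $f$} if it contains a predictor $\eta$ such that, for each $\nu\in\mathcal C$, we have $\log_2(\nu(\sigma)/\eta(\sigma))\leq f(|\sigma|)+O(1)$. The constant may depend on $\nu$.
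\end{definition}

\begin{corollary}\label{cor:classes}
Let $r$ and $\rho$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item The class $H(\rho)$ predicts itself with regret $r$, and with no regret $f\geq0$ such that $\liminf_nf(n)/r(n)=0$.
\item The class contains no grain of truth: there is no $\eta\in H(\rho)$ with respect to which every member is absolutely continuous. In particular, $H(\rho)\neq\Mrefl$ for every reflective oracle $O$.
\item If $r(n)=o(n)$, then $H(\rho)$ is not the class of measures having an $A$-computable name, for any set $A$. In this case the class contains a predictor $\rho'\geq\rho/2$ that also dominates every lower semicomputable semimeasure.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and \eqref{eq:pinsker}.

An $\eta$ as in (b) would have full support, because $\lambda\in H(\rho)$. By the Blackwell--Dubins theorem \cite{BlackwellDubins}, its forecasts would merge almost surely with those of each $\mu\in H(\rho)$. Bounded convergence would then give $\err_t(\mu,\eta)\to0$, contradicting Theorem~\ref{thm:main}(ii). Every class $\Mrefl$ has a dominant member \cite[Theorem~20]{Wyeth}, so it differs from $H(\rho)$.

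For (c), suppose that $H(\rho)$ is the class of a set $A$. Then $A$ computes a name of $\rho$, and hence a sequence $\alpha$ with $\rho(\alpha_t|\alpha_{<t})\leq3/4$ for all $t$. The point mass at $\alpha$ belongs to $H(\rho)$, and $\rho$ has linear regret against it. This contradicts Theorem~\ref{thm:main}(i).

It follows that the forecasts of $\rho$, viewed as a point of the Hilbert cube, are not computationally equivalent to any set. Miller \cite{Miller} proved that every such point computes a set of PA degree, that is, a set that computes a member of every nonempty effectively closed subset of Cantor space. The measures lying above a fixed universal lower semicomputable semimeasure form a nonempty effectively closed set. It therefore has a member $\xi\in H(\rho)$. Take $\rho'=(\rho+\xi)/2$.
\end{proof}

The predictor $\rho'$ thus keeps Solomonoff's bounded regret against all computable sources. It pays the additional $r(n)$ only against hypotheses that make use of the predictor's own computational resources.

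\subsection{Incomplete models and calibration}

Kusum's guarantees for incomplete models and calibration rest on comparison with hypotheses built from the predictor's forecasts. They therefore extend to the new classes, with an overhead of $r(n)$.

\begin{corollary}
Let $r$ and $\rho$ be as in Theorem~\ref{thm:main}, and write $p_t=\rho(1|\alpha_{<t})$.
\begin{enumerate}[label=(\alph*)]
\item Let $l\leq u$ be computable functions from $\fs$ to $[0,1]$. Let $\mu$ be any measure with $l(\sigma)\leq\mu(1|\sigma)\leq u(\sigma)$ whenever $\mu(\sigma)>0$. Then
\[
2\,\E_\mu\sum_{t\leq n}\operatorname{dist}\bigl(p_t,[l(\alpha_{<t}),u(\alpha_{<t})]\bigr)^2\leq\bigl(K(l,u)+r(n)+C\bigr)\ln2,
\]
where $K(l,u)$ is the length of a shortest prefix-free program for the bounds and $C$ depends only on the coding conventions.
\item Let $w:[0,1]\to[0,1]$ be computable, and put $W_n=\sum_{t\leq n}w(p_t)$. On every sequence $\alpha$ with $W_n/r(n)\to\infty$,
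\[
\frac1{W_n}\sum_{t\leq n}w(p_t)(\alpha_t-p_t)\longrightarrow0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $\nu(1|\sigma)$ be the point of $[l(\sigma),u(\sigma)]$ nearest to $\rho(1|\sigma)$. Then $K_\rho(\nu)\leq K(l,u)+O(1)$. The proof of \cite[Theorem~2.6]{Kusum} shows, using only the full support of the predictor, that the left side is at most $\E_\mu\ln(\nu(\alpha_{1:n})/\rho(\alpha_{1:n}))$. Apply Theorem~\ref{thm:main}(i).

For (b), we use the betting measures of \cite[Proposition~2.10]{Kusum}. For rational $|y|\leq1/2$, the conditionals
$\nu_y(\alpha_t|\alpha_{<t})=\rho(\alpha_t|\alpha_{<t})\bigl(1+y\,w(p_t)(\alpha_t-p_t)\bigr)$
define a member of $H(\rho)$. Theorem~\ref{thm:main}(i) and the inequality $\ln(1+v)\geq v-v^2$ for $|v|\leq1/2$ give
\[
y\sum_{t\leq n}w(p_t)(\alpha_t-p_t)\leq\bigl(K_\rho(\nu_y)+r(n)+2\bigr)\ln2+y^2W_n.
\]
Divide by $|y|W_n$, let $n\to\infty$, and then let $y\to0$ through values of both signs.
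\end{proof}

\section{Appendix}

The thresholds \eqref{eq:thresholds} form a Reed--Solomon codeword over the reals \cite{ReedSolomon}. The map required in \eqref{eq:decoder} is a decoder for this code, extended continuously to all inputs by inverse-distance interpolation \cite{Shepard}.

\begin{lemma}\label{lem:decoder}
Let $q$ be even and $D=2q$. One can effectively find a continuous definable map $\Gamma_q:\R^D\to\R^q$ such that $\Gamma_q(y)=c^{[q]}$ whenever $y_j\neq\theta_j$ for at most $D/4$ indices $j$.
\end{lemma}

\begin{proof}
Let $V$ be the $D\times q$ matrix with entries $V_{ji}=(j/D)^i$, so that $Vv$ lists the values of the polynomial with coefficient vector $v$. Let $S$ range over the subsets of $\{0,\ldots,D-1\}$ of size $q/2$. Let $E_S$ be the linear space of vectors that agree with some $Vv$ outside $S$. Polynomial interpolation at the first $q$ indices outside $S$ gives a rational linear map $L_S:\R^D\to\R^q$ that recovers $v$ on $E_S$.

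If $y\in E_S\cap E_{S'}$, then the polynomials with coefficients $L_Sy$ and $L_{S'}y$ agree at the indices outside $S\cup S'$. There are at least $q$ such indices, and both polynomials have degree less than $q$. Hence $L_Sy=L_{S'}y$. We may therefore define
\[
\Gamma(y)=
\begin{cases}
L_Sy,&y\in E_S\text{ for some }S,\\[6pt]
\dfrac{\sum_S\operatorname{dist}(y,E_S)^{-2}\,L_Sy}{\sum_S\operatorname{dist}(y,E_S)^{-2}},&\text{otherwise.}
\end{cases}
\]
This map is definable, and it is continuous off $\bigcup_SE_S$. Suppose that $y$ approaches a point $y_0$ of the union. The total relative weight of the sets $S$ with $y_0\notin E_S$ tends to zero, and $L_Sy\to\Gamma(y_0)$ for all other $S$. So $\Gamma$ is continuous everywhere.

Put $\Gamma_q(y)=\Gamma(y-\frac12\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. We have $\theta-\frac12\mathbf 1=Vc^{[q]}$. If $y$ differs from $\theta$ in at most $D/4=q/2$ coordinates, then $y-\frac12\mathbf 1$ agrees with $Vc^{[q]}$ outside some $S$. Thus $\Gamma_q(y)=c^{[q]}$.
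\end{proof}

\end{document}
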